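# ONE COMPARISON PER LAYER: A SHORT PROOF OF THE INTERPLAY GENERALIZATION BOUND FOR TRANSDUCTIVE GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun et al. (2024) bound the test error of a graph convolutional network (GCN) by its training margin loss, a weight-norm term, and a term measuring the *L-hop interplay* between training and test nodes. Their argument is a long PAC-Bayesian analysis. We give a one-page proof for a uniformly random training set, whose only external tools are the Sudakov–Fernique and bounded differences inequalities. It yields a stronger bound, with neither the hidden width nor the interplay term. The original statement can also be read with the training set prescribed in advance. We prove that version in a few lines, with a constant depending on depth and scale, and show that it is false with an absolute constant.

## 1 INTRODUCTION

In transductive node classification, a GCN (Kipf & Welling, 2017) sees a whole graph and the labels of some nodes, and predicts the labels of others. Message passing couples the predictions, so generalization bounds often carry graph-specific quantities (Table 1). In Theorem 1 of Sun et al. (2024), this quantity is the interplay between the training and test sets.

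Theirs is the only argument for that theorem that we know. It uses a new transductive PAC-Bayesian inequality, a truncated posterior, a weight perturbation lemma, a random matrix tail bound, a grid of priors, and a case analysis of train–test pairs. We need none of these.

Table 1: Related norm-based generalization bounds.

| Works | Analysis framework | Task | Graph-specific information |
|---|---|---|---|
| Golowich et al. (2018) | Rademacher complexity | real-valued prediction | no graph |
| Esser et al. (2021) | transductive Rademacher complexity | binary node cls. | graph diffusion |
| Liao et al. (2021) | PAC-Bayesian | graph cls. | maximum degree |
| Sun et al. (2024) | PAC-Bayesian | multiclass node cls. | interplay |
| This paper | Gaussian comparison | multiclass node cls. | none needed |

**Theory perspective:** under a random split, the test set is already a ghost sample. Pairing training nodes with test nodes and swapping within pairs produces independent signs, however strongly the predictions are coupled.

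**Technical perspective:** mean aggregation is an expectation over a random neighbor. If complexity is measured on the worst tuple of nodes, Jensen's inequality removes the aggregation at no cost. One Gaussian comparison then removes the layer at an additive cost. **Our contributions are:**

**1) Short proof.** One induction and one symmetrization give the bound for random splits, uniformly over all weights and with explicit constants (Theorem 1).

**2) Stronger bound.** The interplay term disappears, and the number of classes replaces the width, logarithmic and stable-rank factors.

**3) Scope of the statement.** We prove the bound for prescribed splits with a parameter-dependent constant (Proposition 1). We also show where an absolute constant is impossible (Proposition 2).

## 2 GENERALIZATION ERROR BOUND VIA GAUSSIAN COMPARISON

### 2.1 PROBLEM SETUP AND PRELIMINARIES

**Transductive node classification.** Fix a graph on node set $V$, with adjacency matrix $A$ and maximum degree $d_{\max}\ge1$. The rows of the feature matrix $X$ have Euclidean norm at most $B_x$. The labels $y_i\in\{1,\dots,K\}$, $K\ge2$, are independent, with laws depending arbitrarily on the graph and the features. The training set $S$ and the test set $U$ are disjoint and nonempty. Write
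$$m=|S|,\qquad u=|U|,\qquad n=\min\{m,u\}.$$
A *random split* is uniform among pairs $(S,U)$ of these sizes and independent of the labels.

**GCN.** Let $P$ be $A+I$ with each row divided by its sum. This is the normalization that Sun et al. adopt in their proof, before their Eq. 41. We use only that $P$ is row-stochastic. With $\sigma$ the ReLU,
$$H_0=X,\qquad H_l=\sigma(PH_{l-1}W_l),\qquad f=H_L .$$
The weights are nonzero, with spectral norms $\|W_l\|_2\le B_w$. Each layer has at most $h$ units, so $K\le h$.

**Margin ramp loss.** The margin and the loss at node $i$ are
$$M_f(i)=f[i,y_i]-\max_{k\ne y_i}f[i,k],\qquad \ell_f(i)=\min\{1,(1-M_f(i)/\gamma)_+\}.$$
Let $R_{S,\gamma}(f)$ be the average of $\ell_f$ over $S$. Let $r_{U,\gamma}(f)$ be its average over $U$, in expectation over the labels with $f$ held fixed. Define $r_{U,0}(f)$ likewise from the error indicator $\mathbb 1[M_f(i)\le0]$. Then $r_{U,0}\le r_{U,\gamma}$.

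**The bound to be proved.** The $L$-hop interplay and the two weight functionals are
$$\mathcal I_L=\frac1{mu}\sum_{i\in S,\,j\in U}(L+1-\operatorname{dist}(i,j))_+,\qquad \Pi=\prod_{l=1}^L\|W_l\|_F^2,\qquad \Sigma=\sum_{l=1}^L\frac{\|W_l\|_F^2}{\|W_l\|_2^2}.$$
Theorem 1 of Sun et al. (their Eq. 8) asserts that, with probability at least $1-\delta$ over the training set,
$$r_{U,0}(f)\le R_{S,\gamma}(f)+C\sqrt{T_1+T_2},\tag{1}$$
where $C$ is the constant in their $O(\cdot)$ and
$$T_1=\frac{B_x^2L^2h\ln(4Lh)\,\Pi\Sigma+\ln(Lm/\delta)}{\gamma^2m},\qquad T_2=K^2B_x^2\Big(1-\frac{2\mathcal I_L}{d_{\max}}\Big)^2B_w^L .$$
Their statement takes the probability over the training set, while their proof fixes the split and randomizes the labels. We treat random splits here and prescribed splits in Section 3.

### 2.2 THE DERIVED WIDTH-FREE BOUND OF GCN

**Gaussian complexity of message passing.** For a tuple $v\in V^n$, with repetitions allowed, let $Z[v]$ be the matrix formed by rows $v_1,\dots,v_n$ of $Z$. The following lemma is proved in Appendix B.1.

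**Lemma 1 (Additive cost of a layer)** *Suppose $B_x=1$, and write $Z_l=PH_{l-1}$. Let $\Gamma$ be a $K\times n$ matrix of independent standard Gaussians. For every $l\le L$ and $v\in V^n$,*
$$\mathbb E\sup_W\|\Gamma Z_l[v]\|_F\le l\sqrt{Kn},$$
*where the supremum is over all weight matrices of Frobenius norm at most $1$.*

**Generalization bound for GCN.** The theorem follows in two steps, given in Appendix B.2: 1) Lemma 1 bounds the correlation of the losses with random signs; 2) swapping training and test nodes bounds the generalization gap by that correlation.

**Theorem 1 (Width-free bound for transductive GCN)** *Let $\gamma>0$ and $\delta\in(0,1)$, and let the split be random. With probability at least $1-\delta$, every $L$-layer GCN $f$ of the given architecture satisfies*
$$r_{U,0}(f)\le R_{S,\gamma}(f)+\frac{5\kappa(f)+5+\sqrt{2\ln(1/\delta)}}{\sqrt n},\qquad \kappa(f)=\frac{B_xL\sqrt{K\Pi}}{\gamma}.\tag{2}$$
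*In particular, (1) holds, even with $T_2$ deleted, for $C=8\max\{1,\gamma\}\sqrt{m/n}$.*

**Theorem 1 recovers the interplay bound.** In the semi-supervised regime $m\le u$ with $\gamma\le1$, we get $C=8$. For the 60/20/20 random splits in the experiments of Sun et al. and $\gamma\le1$, we get $C<14$. Some dependence on large $\gamma$ and large $m/u$ is unavoidable, by Proposition 2 below.

## 3 PRESCRIBED SPLITS AND THE ROLE OF INTERPLAY

**Constants depending on depth and scale.** If $O(\cdot)$ may hide $L$, $B_w$ and $\gamma$, the bound needs no probability at all.

**Proposition 1 (Arbitrary splits)** *For every split, every labeling, every $f$ and every $\delta\in(0,1)$, inequality (1) holds with*
$$C=\sqrt2\,\max\{B_w^{L/2}/\gamma,\ (4L)^{L/2}\}.$$

The proof shows that the right side of (1) is then at least $1$. This version is therefore true but uninformative.

**Absolute constants.** The conditions under which Theorem 1 gives an absolute constant are all needed.

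**Proposition 2 (Limits of the statement)**

*(i) For prescribed splits, (1) fails for every $C$ independent of $L$. This is so even when $B_x=B_w=\gamma=1$, $K=h=2$, $m\le u$, and all nodes have the same label.*

*(ii) For random splits, (1) fails for every absolute $C$ if $m/u$ is unbounded, if $\gamma$ is unbounded, or if $P$ is replaced by the unnormalized $A+I$.*

Both proofs are in Appendix C. The example for (i) also contradicts Eq. 44 of Sun et al. The one-layer estimate used there bounds an average distance by a maximum distance, so it cannot be iterated as claimed.

## 4 CONCLUSION AND FURTHER DISCUSSION

For random splits, the interplay bound follows from a stronger bound in which the graph does not appear. For prescribed splits, it holds only with a parameter-dependent constant.

**Limitations.** We use the Frobenius product $\Pi$ defined in the original theorem. Sun et al. describe $\Pi$ in words as a spectral product, and write it that way after their Eq. 49. Theorem 1 does not cover that variant, or symmetric normalization of $A+I$. Our results do not bear on their experiments or their global workspace module.

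## A RELATED WORKS

**Generalization bounds for GNNs.** Sun et al. (2024) build on the PAC-Bayesian analyses of Neyshabur et al. (2018) and Ma et al. (2021). The closest graph result to Theorem 1 is that of Esser et al. (2021), who combine layer peeling with the transductive inequality of El-Yaniv & Pechyony (2009). Their bound concerns binary labels, uses other weight norms and loses a factor $2$ per layer, so it does not give (1). Martirosyan et al. (2026) study Gaussian complexity in the graph Fourier domain. The random-walk view of aggregation appears, for example, in Xu et al. (2018).

**Layer peeling.** Reducing a Frobenius-bounded layer to one neuron is the idea of Neyshabur et al. (2015) and Golowich et al. (2018). The latter is the closest work in method. It avoids the factor $2^L$ through exponential moments and obtains $\sqrt L$ for networks without a graph. We accept a factor $L$, which (1) allows, so that one inequality handles both the layers and the multiclass loss. Maurer (2014) and Barron & Klusowski (2019) give other layerwise Gaussian arguments.

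**Comparison and symmetrization.** The rank-one comparison in Lemma 1 is the standard proof of the Chevet–Gordon inequality (Gordon, 1985). Gaussian comparison for vector-valued predictors appears in Bartlett & Mendelson (2002). Swapping paired points goes back to Vapnik & Chervonenkis (1971), and Catoni (2007) develops it for transduction. The observation behind Proposition 1, that small weights force a large margin loss, is used by Neyshabur et al. (2018). Our part is to combine these ideas through an induction over all node tuples, which eliminates the graph.

## B PROOFS IN SECTION 2

We use two textbook inequalities. Throughout, $g$ and $g'$ denote independent standard Gaussian vectors of the appropriate dimensions.

**Lemma 2 (Sudakov–Fernique; Vershynin, 2018, Theorem 7.2.11)** *Let $(p_\theta)$ and $(q_\theta)$ be bounded families in Euclidean spaces, with $\|p_\theta-p_{\theta'}\|\le\|q_\theta-q_{\theta'}\|$ for all $\theta,\theta'$. Then $\mathbb E\sup_\theta\langle g,p_\theta\rangle\le\mathbb E\sup_\theta\langle g',q_\theta\rangle$.*

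**Lemma 3 (Bounded differences; McDiarmid, 1989; Boucheron et al., 2013, proof of Theorem 6.2)** *Let $F$ be a function of $n$ independent variables that changes by at most $b$ when one variable changes. Then $\mathbb Ee^{\lambda F}\le\exp(\lambda\mathbb EF+\lambda^2nb^2/8)$ for all $\lambda>0$.*

### B.1 PROOF OF LEMMA 1

Let $\omega_l=\max_{v\in V^n}\mathbb E\sup_W\|\Gamma Z_l[v]\|_F$. Every row of every $Z_l$ has norm at most $1$, since averaging, multiplication by $W_l$, and $\sigma$ all preserve the unit ball. As $Z_1=PX$ does not depend on the weights and $\mathbb E\|\Gamma Z_1[v]\|_F^2\le Kn$, we have $\omega_1\le\sqrt{Kn}$. It remains to show $\omega_{l+1}\le\omega_l+\sqrt{Kn}$.

*Remove the graph.* Given $v$, draw each $v'_i$ from the distribution $P[v_i,\cdot]$. Then $Z_{l+1}[v]=\mathbb E_{v'}\,\sigma(Z_l[v']W_l)$ for all weights. By Jensen's inequality,
$$\omega_{l+1}\le\max_{v'}\ \mathbb E\sup_W\|\Gamma\sigma(Z_l[v']W_l)\|_F .$$
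Fix a maximizing $v'$ and write $Z=Z_l[v']$, a function of $W_1,\dots,W_{l-1}$.

*Reduce to one neuron.* The columns $w_k$ of $W_l$ satisfy $\sum_k\|w_k\|^2\le1$. By positive homogeneity of $\sigma$,
$$\|\Gamma\sigma(ZW_l)\|_F^2=\sum_k\|\Gamma\sigma(Zw_k)\|^2\le\sup_{\|w\|=1}\|\Gamma\sigma(Zw)\|^2 .$$
Hence $\omega_{l+1}\le\mathbb E\sup_{Z,w,a}\langle\Gamma,a\,\sigma(Zw)^\top\rangle$, where $w$ and $a\in\mathbb R^K$ range over unit vectors.

*Remove the neuron.* Take two triples $(Z,w,a)$ and $(Z',w',a')$, and put $p=\sigma(Zw)$ and $p'=\sigma(Z'w')$. Both vectors have norm at most $\sqrt n$, so
$$\|ap^\top-a'p'^\top\|_F^2=\|p-p'\|^2+\langle p,p'\rangle\|a-a'\|^2\le\|Zw-Z'w'\|^2+n\|a-a'\|^2 .$$
Lemma 2, with the comparison family $(Zw,\sqrt n\,a)$, gives
$$\omega_{l+1}\le\mathbb E\sup_Z\|g^\top Z\|+\sqrt n\,\mathbb E\|g'\|\le\omega_l+\sqrt{Kn}.$$
The last step holds because $g^\top$ is distributed as one row of $\Gamma$, and $g'\in\mathbb R^K$. $\square$

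### B.2 PROOF OF THEOREM 1

Fix an integer $j\ge1$. Suprema over $f$ below range over the networks with $\kappa(f)\le j$.

**Step 1: correlation with signs.** Divide $X$ by $B_x$ and each $W_l$ by its Frobenius norm, then multiply the last weight matrix by $\kappa(f)/j\le1$. The rescaled network satisfies the hypotheses of Lemma 1. In terms of it, homogeneity gives
$$f/\gamma=c\,\sigma(Z_LW_L),\qquad c=\frac{j}{L\sqrt K}.$$
Fix the labels and a tuple $v\in V^n$. The margin $z\mapsto\min_{k\ne y}(z_y-z_k)$ is $\sqrt2$-Lipschitz. So $(\ell_f(v_i))_{i\le n}$ is a $\sqrt2c$-Lipschitz function of $Z_L[v]W_L$ in Frobenius norm. For independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_f\sum_i\varepsilon_i\ell_f(v_i)\le\sqrt{\frac\pi2}\,\mathbb E\sup_f\sum_ig_i\ell_f(v_i)\le\sqrt\pi\,c\;\mathbb E\sup_W\operatorname{tr}(\Gamma Z_L[v]W_L)\le j\sqrt{\pi n}.\tag{3}$$
The first inequality is Jensen's, with $g_i=\varepsilon_i|g_i|$ and $\mathbb E|g_i|=\sqrt{2/\pi}$. The second is Lemma 2. The third is Cauchy–Schwarz followed by Lemma 1.

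**Step 2: pair and swap.** Draw $s_1,\dots,s_n$ from $S$ and $t_1,\dots,t_n$ from $U$, uniformly without replacement. Put
$$\Delta=\sup_f\big(r_{U,\gamma}(f)-R_{S,\gamma}(f)\big),\qquad \Delta'=\sup_f\frac1n\sum_i\big(\ell_f(t_i)-\ell_f(s_i)\big).$$
Given $S$, $U$ and the training labels, the average inside $\Delta'$ has mean $r_{U,\gamma}(f)-R_{S,\gamma}(f)$ for each $f$. Jensen's inequality therefore gives $\mathbb Ee^{\lambda\Delta}\le\mathbb Ee^{\lambda\Delta'}$ for $\lambda>0$.

The tuple $(s,t)$ is uniform among $2n$-tuples of distinct nodes and independent of the labels. Swapping any $s_i$ with $t_i$ preserves its law, so $\Delta'$ is distributed as
$$F=\sup_f\frac1n\sum_i\varepsilon_i\big(\ell_f(t_i)-\ell_f(s_i)\big).$$
Condition on $(s,t)$ and all labels. Applying (3) to $s$ and to $t$ shows that $F$ has mean at most $2j\sqrt{\pi/n}$. Flipping one sign changes $F$ by at most $2/n$. By Lemma 3,
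$$\mathbb Ee^{\lambda\Delta}\le\exp\Big(2\lambda j\sqrt{\pi/n}+\frac{\lambda^2}{2n}\Big).$$
Markov's inequality with $\lambda=\tau\sqrt n$ yields $\Pr(\sqrt n\,\Delta>2\sqrt\pi j+\tau)\le e^{-\tau^2/2}$.

Take $\tau=\sqrt{2\ln(2^j/\delta)}$. Since $2\sqrt\pi+\sqrt{2\ln2}<5$, we have $\sqrt n\,\Delta\le5j+\sqrt{2\ln(1/\delta)}$ except with probability $2^{-j}\delta$. A union bound over $j$, with the choice $j=\lceil\kappa(f)\rceil$ for each $f$, proves (2).

**From (2) to (1).** Since $K\le h$, $\ln(4Lh)\ge1$ and $\Sigma\ge1$,
$$\kappa^2+\ln(Lm/\delta)\le\max\{1,\gamma^2\}\,mT_1 .$$
For $m\ge2$, Cauchy–Schwarz bounds the numerator in (2) by
$$\sqrt{25+25/\ln2+2}\;\sqrt{\kappa^2+\ln(2/\delta)}\le8\max\{1,\gamma\}\sqrt{mT_1},$$
as required. For $m=1$, every margin is at most $B_x\sqrt{2\Pi}$, so $1-R_{S,\gamma}(f)\le\kappa\le\sqrt{T_1}$ and (1) is immediate. $\square$

## C PROOFS IN SECTION 3

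### C.1 PROOF OF PROPOSITION 1

The rows of $f$ have norm at most $b=B_x\prod_l\|W_l\|_2$. Every margin is thus at most $\sqrt2b$, and
$$r_{U,0}(f)-R_{S,\gamma}(f)\le1-R_{S,\gamma}(f)\le\sqrt2\,b/\gamma .$$
Write $d=d_{\max}$. If $\mathcal I_L\le d/4$, then $\sqrt{T_2}\ge B_xB_w^{L/2}$, so $b\le B_w^{L/2}\sqrt{T_2}$.

Otherwise $d<4\mathcal I_L\le4L$. At most $Ld^L$ training nodes lie within distance $L$ of a test node, so $d/4<\mathcal I_L\le L^2d^L/m$. Hence $m\le L(4L)^L$. Since $T_1\ge Lb^2/(\gamma^2m)$, we get $b/\gamma\le(4L)^{L/2}\sqrt{T_1}$. $\square$

### C.2 PROOF OF PROPOSITION 2

In all examples $K=h=2$ and every label is $1$. Unless stated otherwise, we take $\gamma=B_x=B_w=1$, scalar features $x_i\in\{0,1\}$ that are constant on connected components, and
$$W_1=(1,0),\qquad W_l=\operatorname{diag}(1,0)\quad(l\ge2).$$
Then $\Pi=1$, $\Sigma=L$ and $f[i,\cdot]=(x_i,0)$. Both the ramp loss and the error indicator at node $i$ equal $1-x_i$.

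**(i)** Take a complete binary tree of depth $k\ge3$, with feature $1$ at every node. Let $S$ be its $m=2^k$ leaves and let $L=3k$. Distances in the tree are at most $2k$, so
$$J:=\sum_{i\text{ leaf},\ j\text{ internal}}(L+1-\operatorname{dist}(i,j))\ge km(m-1).$$
Here $d_{\max}=3$, or $4$ if self-loops are counted. Set
$$u=\Big\lceil\frac{2J}{m\,d_{\max}}\Big\rceil\ge\frac{k(m-1)}2\ge m .$$
Let $U$ consist of the $m-1$ internal nodes and $u-m+1$ new isolated nodes with feature $0$. Then $\mathcal I_L=J/(mu)$, so $0\le1-2\mathcal I_L/d_{\max}\le1/u$. For fixed $\delta$, as $k\to\infty$,
$$T_1=\frac{2L^3\ln(8L)+\ln(Lm/\delta)}{m}\to0,\qquad T_2\le\frac4{u^2}\to0 .$$
However, $R_{S,1}(f)=0$ and $r_{U,0}(f)\ge1-2/k$ with probability one.

**(ii)** Multiplying $X$ and $B_x$ by $\xi>0$, and every $W_l$ and $B_w$ by $\xi^{-1/L}$, leaves $f$ and $T_1$ unchanged. It multiplies $T_2$ by $\xi$. So $T_2$ can be made arbitrarily small, and it suffices to exhibit a gap of at least $1/2$, with probability greater than $\delta$, while $T_1\to0$. Take $L=1$, $U=V\setminus S$ and $m\to\infty$.

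*Unbounded $m/u$.* Take two connected components of equal size, with features $1$ and $0$ respectively. Let $u=1$ and $\delta=1/4$. With probability $1/2$ the test node has feature $0$. Then $r_{U,0}=1$ and $R_{S,1}<1/2$, while $T_1=O(\ln m/m)$.

*Unbounded $\gamma$.* Take two such components with $u=m$, and multiply the features and $B_x$ by $\gamma$. Let $\delta=\frac12\binom{2m}{m}^{-1}$ and $\gamma^2=\ln(m/\delta)$. With probability $2\delta$, the set $S$ is the component with nonzero features. The gap is then $1$, while $T_1=(2\ln8+1)/m$.

*Unnormalized aggregation.* Take $2m$ disjoint cliques of size $m$, and let $\delta=1/2$. Give each node the one-hot vector of its clique as its feature. Given $S$, let the first column of $W_1$ be $1/m$ times the indicator of the cliques meeting $S$, and let the second column be zero. With $A+I$ in place of $P$, the output is $(1,0)$ on those cliques and zero elsewhere. So $R_{S,1}=0$ and $r_{U,0}\ge1/2$ for every split, while $\Pi\le1/m$ and $T_1=O(\ln m/m)$. $\square$
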